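# Irregular Spatially Coupled LDPC Codes Asymptotically Attain the Optimal Burst Length under Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the longest burst of erasures that spatially coupled LDPC codes of rate $R$ and coupling width $w\ge2$ can recover when the other bits cross a binary memoryless symmetric (BMS) channel of capacity $C\ge R$. The setting is asymptotic: long chains, large spatial positions, vanishing bit error probability, and an arbitrarily small rate loss $\delta$. The answer is an explicit function of $R$, $C$ and $w$ that stays positive at capacity. At rate one half it is $w-1/(2C)$ positions. No binary linear code of the same width does better under any decoder. Belief propagation attains this length in the usual randomly coupled ensemble, with one explicit pair of irregular degree distributions for all channels. The same pair decodes every sequence of position-dependent BMS channels, known to the receiver, that is not excluded by counting the parity checks available at rate $R$. Its degrees are exponential in $1/\delta$, and we prove that this is necessary in this ensemble. If the edges may be ordered, a polynomial average degree suffices.

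## I. Introduction

Spatial coupling lets low-density parity-check (LDPC) codes approach capacity under belief-propagation (BP) decoding. The BP threshold of a spatially coupled (SC-LDPC) ensemble saturates, and regular ensembles of growing degree and coupling width become capacity-achieving on all BMS channels [1]–[3]. These results assume that the whole chain sees the same channel. A burst of erasures breaks this assumption and can stop the decoding wave.

Several works have studied this situation. Bounds for the block erasure channel are given in [4]. Protographs for bursts are designed in [5], permutations in [6], and protographs of large diversity order in [7]. A second coupling dimension is shown numerically to improve robustness in [8], and designs against pulsed jamming appear in [9].

Aref, Rengaswamy and Schmalen [10], [11] defined the largest burst length $b_{\rm BP}$ that BP recovers in the presence of background noise, and computed it for regular ensembles. They found that it decreases with the degrees and falls to zero at the threshold of the ensemble. They also observed that it is nearly equal on erasure and Gaussian channels of equal capacity, and that bursts aligned with a spatial position appear to be the worst. As far as we know, the best value attainable at a given rate and width has not been determined in the literature.

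In this paper, we determine it. For $0<R<1$, $w\ge2$ and $R\le C\le 1$, let

$$
n=\left\lfloor\frac{(1-R)(w-1)}{R}\right\rfloor+1,\qquad
b^*=n-\frac{nR-(1-R)(w-1)}{C}. \tag{1}
$$

We prove the following statements about the bit error probability in the asymptotic block-length regime.

1. No binary linear code of rate $R$ whose checks span at most $w$ positions recovers all bursts of a length above $b^*$ (Theorem 1).
2. For each $\delta>0$, one irregular ensemble of design rate at least $R-\delta$ recovers all bursts of length $b^*$ under BP, on every BMS channel with $C\ge R$ (Theorem 3). This follows from a criterion for arbitrary channel sequences and general coupling patterns (Theorem 2).
3. If only the degree distributions are designed, this requires average degree $e^{\Omega(1/\delta)}$, and $e^{O(1/\delta)}$ suffices (Theorem 4 and Lemma 3). For comparison, $O(\log(1/\delta))$ suffices on the binary erasure channel (BEC) without a burst [12].
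4. A structured ensemble attains the same limit with average degree polynomial in $1/\delta$ (Theorem 5).

The main idea is to make both edge-perspective degree distributions uniform on long intervals. Every fixed point of density evolution then defines a flow of entropy from bit positions to check positions. If decoding fails, this flow identifies a set of positions with more entropy than checks.

The flow identity rests on the duality rule for entropy [13]. It is related to the area theorem [14] and to the shift argument in [3], [15]. The converse is a counting argument of the classical kind for bursts [16], and the degree bound uses the potential function of [15].

## II. Preliminaries

### A. The $(\lambda,\rho,w,L,M)$ SC-LDPC Ensemble

We use the randomly coupled ensemble of [1] with irregular degrees, as in [3]. The polynomials $\lambda,\rho$ are the edge-perspective degree distributions, and $\Lambda,P$ are their node-perspective versions. Put $r=\int_0^1\rho\big/\int_0^1\lambda$.

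Each spatial position (SP) $z=1,\dots,L$ holds $M$ variable nodes (VNs), whose degrees are assigned in random order. Each position $t=1,\dots,L+w-1$ holds $rM$ check nodes (CNs). The edges leaving SP $z$ are spread uniformly at random over the CN sockets at $z,\dots,z+w-1$.

The *design rate* is $1-r$. The terminated code has rate at least $1-r-r(w-1)/L$. The average VN degree is $\bar d=\Lambda'(1)=rP'(1)$.

### B. Channel Model

We identify a BMS channel with its log-likelihood ratio (LLR) distribution. The useless and perfect channels are $\Delta_0$ and $\Delta_\infty$. The bits of SP $z$ cross a BMS channel $\mathsf c_z$ of capacity $1-h_z$, which the receiver knows. We write $h(S)=\sum_{z\in S}h_z$.

In the main case there is a background channel $\mathsf c$ of capacity $C$, and a fraction $\beta_z$ of SP $z$ is erased independently of the graph. Then

$$
\mathsf c_z=\beta_z\Delta_0+(1-\beta_z)\mathsf c,\qquad h_z=1-C+C\beta_z .
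$$

For a *burst* of normalized length $b$ and start $s\in[0,L-b]$, the fraction $\beta_z$ is the length of $[s,s+b]\cap[z-1,z]$. The burst is *aligned* if $s$ is an integer.

### C. Density Evolution

A *coupling matrix of width $w$* is a finite nonnegative matrix $K=(K_{zt})$ with no zero row, with row and column sums at most one, and with all nonzero entries at least $1/w$. Each row and column thus has at most $w$ nonzero entries. Let $N(z)=\{t:K_{zt}>0\}$ and $N(S)=\bigcup_{z\in S}N(z)$.

The chain above has $K_{zt}=1/w$ for $z\le t<z+w$. The definition also covers tail-biting and multi-dimensional coupling. A row sum below one describes a decoder that ignores some CNs.

Let $\circledast$ and $\boxplus$ be the VN and CN convolutions. As $M\to\infty$, BP is described by density evolution (DE). Started from useless messages, DE converges monotonically to a solution of

$$
\begin{aligned}
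\mathsf x_z&=\mathsf c_z\circledast\lambda^{\circledast}(\bar{\mathsf y}_z),&
\bar{\mathsf y}_z&=\sum_tK_{zt}\mathsf y_t+\Big(1-\sum_tK_{zt}\Big)\Delta_0,\\
\mathsf y_t&=\rho^{\boxplus}(\bar{\mathsf x}_t),&
\bar{\mathsf x}_t&=\sum_zK_{zt}\mathsf x_z+\Big(1-\sum_zK_{zt}\Big)\Delta_\infty .
\end{aligned}\tag{2}
$$

The limit improves when the channels improve [13, Ch. 4]. The bit error probability in SP $z$ is that of $\mathsf c_z\circledast\Lambda^{\circledast}(\bar{\mathsf y}_z)$. We say that DE *succeeds* if this is zero for every $z$.

Let $b_{\rm BP}$ be the supremum of the $b$ for which DE succeeds for every $L$ and every start. Averaging over the start, as in [10], gives the same supremum: if almost all bursts of one length are recovered, then every shorter burst lies inside a recovered one.

For a symmetric LLR distribution $\mathsf a$, let $\theta$ be the hyperbolic tangent of half the LLR. Put $m_k(\mathsf a)=\mathbb E\,\theta^{2k}$. The Bhattacharyya parameter $B(\mathsf a)=\mathbb E\sqrt{1-\theta^2}$ is an upper bound on the error probability. The entropy is

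$$
H(\mathsf a)=\sum_{k\ge1}\gamma_k\big(1-m_k(\mathsf a)\big),\qquad \gamma_k=\frac1{2k(2k-1)\ln2},\qquad\sum_k\gamma_k=1 .
$$

We use the following standard facts; see [13, Ch. 4] and [3, Sec. II].

- Each $m_k$ is multiplicative under $\boxplus$.
- $B$ is multiplicative under $\circledast$ and subadditive under $\boxplus$.
- $1-m_1\le H\le B\le\sqrt{1-m_1}$.
- The duality rule holds: $H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b)$.

By duality we can define

$$
I(\mathsf a,\mathsf b)=H(\mathsf a)-H(\mathsf a\circledast\mathsf b)=H(\mathsf a\boxplus\mathsf b)-H(\mathsf b)=\sum_k\gamma_k\big(1-m_k(\mathsf a)\big)m_k(\mathsf b). \tag{3}
$$

This quantity is nonnegative and affine in each argument. It vanishes if $\mathsf a=\Delta_\infty$ or $\mathsf b=\Delta_0$. Keeping only the term $k=1$ gives a lower bound, and $m_k\le m_1$ gives an upper bound:

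$$
\tfrac12H(\mathsf a)^2\big(1-B(\mathsf b)\big)\le I(\mathsf a,\mathsf b)\le H(\mathsf a)\,m_1(\mathsf b). \tag{4}
$$

## III. A Limit on the Burst Length for Every Decoder

**Lemma 1.** *Send a uniform codeword of a binary linear code over independent BMS channels. Let $\mathcal J$ be a set of bits whose channel entropies sum to $E$, and suppose that at most $q$ rows of a parity-check matrix meet $\mathcal J$. Then the average bit error probability $p$ of any decoder on $\mathcal J$ satisfies $|\mathcal J|\,h_2(p)\ge E-q$, where $h_2$ is the binary entropy function.*

*Proof.* Reveal all bits outside $\mathcal J$. The remaining bits are uniform on an affine space of dimension at least $|\mathcal J|-q$. Their channel outputs carry at most $|\mathcal J|-E$ bits of information, so their conditional entropy is at least $E-q$. Now apply Fano's inequality to each bit and use the concavity of $h_2$. ∎

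With $(1-R)M$ CNs per position, a vanishing bit error probability therefore requires

$$
h(S)\le(1-R)\,|N(S)|\quad\text{for every set $S$ of SPs.} \tag{5}
$$

For the chain it is enough to check intervals. To see this, split $S$ wherever consecutive elements differ by more than $w$. The parts have disjoint neighborhoods, and filling the gaps inside a part does not enlarge its neighborhood.

It follows directly from (1) that

$$
n-1\le b^*<n,\qquad (1-C)n+Cb^*=(1-R)(n+w-1). \tag{6}
$$

**Lemma 2.** *If $C\ge R$ and $\sum_z\beta_z\le b^*$, then the chain satisfies (5).*

*Proof.* Let $J$ be an interval of $m$ SPs, so that $|N(J)|=m+w-1$. If $m<n$, then $mR\le(1-R)(w-1)$, and hence $h(J)\le m\le(1-R)|N(J)|$. If $m\ge n$, then (6) gives

$$
h(J)\le(1-C)m+Cb^*=(1-R)|N(J)|-(C-R)(m-n).\qquad∎
$$

Longer bursts defeat every code of width $w$, even if its checks are dense or unevenly placed.

**Theorem 1.** *Fix $w\ge2$, $0<R<1$, a BMS channel of capacity $C\ge R$, and $b>b^*$. There is $\eta>0$ such that the following holds for all sufficiently large $L$ and all $M$. Let a binary linear code of length $LM$ and rate at least $R-\eta$ be defined by checks that each lie within $w$ consecutive SPs. Then, for some aligned burst of $\lceil bM\rceil$ bits, every decoder makes at least $\eta M$ bit errors on average.*

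*Proof.* Let $\gamma=C(\min\{b,n\}-b^*)>0$. For an aligned burst, let $J$ consist of the first $n$ SPs that it meets. These exist because $b>n-1$. By (6), the channel entropies in $J$ sum to at least $M[(1-R)(n+w-1)+\gamma]$.

Discard redundant checks, leaving at most $(1-R+\eta)LM$. There are at least $L-b$ aligned starts, and each check meets $J$ for at most $n+w-1$ of them. For some start, the number of checks meeting $J$ is therefore at most

$$
(1-R+\eta)(n+w-1)\frac{LM}{L-b}\le M\Big[(1-R)(n+w-1)+\frac\gamma2\Big],
$$

provided that $\eta$ is small and $L$ is large. Lemma 1 gives $h_2(p)\ge\gamma/(2n)$ on these $nM$ bits. Decreasing $\eta$ if necessary completes the proof. ∎

## IV. The Maximum Burst Length under BP Decoding

### A. Flat Degree Distributions

Fix $w$ and $0<\delta<R<1$, and set

$$
A=\frac{64w^4}{1-R},\qquad d=\lceil2A\ln A\rceil,\qquad \kappa=1+\ln\frac{d+1}{1-R},\qquad D_v=\big\lceil(d+1)e^{2\kappa/\delta}\big\rceil .
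$$

Let $D_c$ be the largest integer strictly below $D_v/(1-R)$, and put $r_0=D_v/D_c$. The *flat pair* is

$$
\lambda(u)=\frac1{D_v}\sum_{i=d}^{d+D_v-1}u^i,\qquad \rho(u)=\frac1{D_c}\sum_{i=0}^{D_c-1}u^i. \tag{7}
$$

The VN degrees are $d+1,\dots,d+D_v$. A fraction $1/(i\ell)$ of the VNs has degree $i$, where $\ell=\sum_{i=d+1}^{d+D_v}1/i$. The CN degrees are $1,\dots,D_c$. The CNs of degree one are counted in the rate like all others.

**Lemma 3.** *We have $1-R<r_0\le1$ and $\ell\ge2\kappa/\delta$. The design rate is at least $R-\delta$, and all degrees are at most $(2w/(1-R))^{O(1/\delta)}$.*

*Proof.* By the choice of $D_c$, we have $D_c\ge D_v$ and $0<r_0-(1-R)\le1/D_c\le\delta/2$. Also,

$$
\ell\ge\ln\frac{D_v}{d+1}\ge\frac{2\kappa}\delta,\qquad \sum_{i=1}^{D_c}\frac1i\le1+\ln\frac{D_v}{1-R}\le\ell+\kappa .
$$

Hence $r=(r_0/\ell)\sum_{i\le D_c}1/i\le r_0(1+\delta/2)\le1-R+\delta$. The degree bound follows from $\kappa=O(\ln(2w/(1-R)))$. ∎

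### B. Fixed Points as Flows

For a solution of (2) with the flat pair, define

$$
f_{zt}=D_vK_{zt}\,I(\mathsf x_z,\mathsf y_t)\ge0,\qquad \mu_t=m_1(\mathsf y_t).
$$

The next lemma says that SP $z$ sends at most its entropy, and that a CN position with nearly useless outputs receives nearly $r_0$.

**Lemma 4.** *For all $z$ and $t$,*

$$
\sum_tf_{zt}\le h_z-I\big(\mathsf c_z,\bar{\mathsf y}_z^{\circledast d}\big),\qquad \sum_zf_{zt}\ge r_0(1-\mu_t). \tag{8}
$$

*Proof.* The first sum equals $D_vI(\mathsf x_z,\bar{\mathsf y}_z)$. By (7) and the first expression in (3), it telescopes:

$$
\sum_{i=d}^{d+D_v-1}\Big[H\big(\mathsf c_z\circledast\bar{\mathsf y}_z^{\circledast i}\big)-H\big(\mathsf c_z\circledast\bar{\mathsf y}_z^{\circledast(i+1)}\big)\Big]\le H\big(\mathsf c_z\circledast\bar{\mathsf y}_z^{\circledast d}\big).
$$

This is the first claim. The second sum equals $D_vI(\bar{\mathsf x}_t,\mathsf y_t)$. By the second expression in (3), it also telescopes:

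$$
r_0\sum_{i=0}^{D_c-1}\Big[H\big(\bar{\mathsf x}_t^{\boxplus(i+1)}\big)-H\big(\bar{\mathsf x}_t^{\boxplus i}\big)\Big]=r_0H\big(\bar{\mathsf x}_t^{\boxplus D_c}\big)\ge r_0\big(1-m_1(\bar{\mathsf x}_t)^{D_c}\big).
$$

Finally, $\mu_t=D_c^{-1}\sum_{i<D_c}m_1(\bar{\mathsf x}_t)^i\ge m_1(\bar{\mathsf x}_t)^{D_c}$. ∎

**Theorem 2.** *Use the flat pair with any coupling matrix of width $w$ and any BMS channels satisfying (5). Then the limiting bit error probability of BP is at most $\delta$ in every SP. If all rows of $K$ sum to one, as they do for the chain, then DE succeeds.*

*Proof.* Consider any solution of (2). Let $\mu=2w/A=(1-R)/(32w^3)$, and define

$$
T=\{t:\mu_t\le\mu\},\qquad S=\{z:N(z)\subseteq T\}.
$$

For $t\in N(z)$ we have $m_1(\bar{\mathsf y}_z)\ge\mu_t/w$, and hence

$$
B(\bar{\mathsf y}_z)\le\sqrt{1-\mu_t/w}\le1-\frac{\mu_t}{\mu A}. \tag{9}
$$

*(i) SPs outside $S$ are almost decoded.* If $z\notin S$, then (9) gives $B(\bar{\mathsf y}_z)\le1-1/A$. Thus

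$$
D_vB(\mathsf x_z)\le\sum_{i\ge d}B(\bar{\mathsf y}_z)^i\le Ae^{-d/A}\le\frac1A\le r_0. \tag{10}
$$

*(ii) The flow into $T$ comes mostly from $S$.* By (4) and (10), $\sum_{z\notin S}f_{zt}\le r_0\mu_t$. For $t\in T$, Lemma 4 now gives

$$
\sum_{z\in S}f_{zt}\ge r_0(1-2\mu_t)\ge\frac{r_0}2. \tag{11}
$$

*(iii) The entropy that $S$ does not send covers the loss $2r_0\mu_t$ in (11).* Let $g_z=h_z-\sum_tf_{zt}\ge0$. For each $t\in T$, (11) provides a neighbor $z=z(t)\in S$ with $f_{zt}\ge r_0/(2w)$. In particular $h_z\ge r_0/(2w)$. Using (8), (4), (9) and $d\ge A$, we get

$$
g_{z(t)}\ge\frac{r_0^2}{8w^2}\big(1-e^{-\mu_t/\mu}\big)\ge\frac{r_0^2\,\mu_t}{16w^2\mu}\ge2wr_0\mu_t .
$$

The middle step uses $1-e^{-u}\ge u/2$ on $[0,1]$. Each $z$ equals $z(t)$ for at most $w$ values of $t$. Therefore

$$
h(S)=\sum_{z\in S}\sum_tf_{zt}+\sum_{z\in S}g_z\ge\sum_{t\in T}r_0(1-2\mu_t)+\sum_{t\in T}2r_0\mu_t=r_0|T|.
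$$

On the other hand, $N(S)\subseteq T$, so (5) gives $h(S)\le(1-R)|T|$. Since $r_0>1-R$, the set $T$ is empty, and so is $S$.

*(iv) The remaining error.* Now (10) holds for every $z$. The bit error probability is at most $\sum_{i>d}B(\bar{\mathsf y}_z)^i/(i\ell)\le1/\ell\le\delta$.

Suppose that the rows of $K$ sum to one, and put $p=D_c\max_zB(\mathsf x_z)$. By (10), $p\le1$. Subadditivity gives $B(\mathsf y_t)\le p/2$ for all $t$, and so $B(\bar{\mathsf y}_z)\le p/2$ for all $z$. Hence

$$
r_0\,p\le\sum_{i\ge d}(p/2)^i\le2^{1-d}p .
$$

As $2^{1-d}<1/A\le r_0$, we conclude that $p=0$. ∎

### C. Recoverable Bursts

**Theorem 3.** *Fix $w\ge2$ and $0<\delta<R<1$. The chain with the flat pair has design rate at least $R-\delta$. For every $L$ and every BMS channel of capacity $C\ge R$, DE succeeds for every erasure profile with $\sum_z\beta_z\le b^*$. In particular $b_{\rm BP}\ge b^*$, and $b_{\rm BP}\to b^*$ as $\delta\to0$.*

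*Proof.* All claims except the limit follow from Lemmas 2 and 3 and Theorem 2. For the limit, fix $b\in(b^*,n)$ and consider the $n$ SPs that contain an aligned burst of length $b$. They meet at most $(1-R+\delta)(n+w-1)M$ checks. By (6) and Lemma 1, DE cannot succeed once $\delta(n+w-1)<C(b-b^*)$. ∎

For $R=1/2$, formula (1) reads $b^*=w-1/(2C)$. The table compares it with the values computed in [10].

| Ensemble | $w=3$, $C=1$ | $w=3$, $C=1/2$ | $w=4$, $C=1$ | $w=4$, $C=1/2$ |
|---|---|---|---|---|
| $(3,6)$-regular | 1.61 | 0 | 2.15 | 0 |
| Flat, $\delta\to0$ | 2.5 | 2 | 3.5 | 3 |

**Remark 1:** Two numerical observations of [10] are exact for the optimal burst length. It depends on the channel only through its capacity. Also, an aligned burst is extremal among all erasure profiles of the same total size, including those made of several bursts. We make no such claim for regular ensembles.

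**Remark 2:** The same code also recovers after the shortest possible guard space. Let $C>R$ and $b\le b^*$. Suppose that the receiver has seen SPs $1,\dots,\tau$, where

$$
g:=\tau-(s+b)\ge\frac{bR}{C-R}.
$$

Restrict $K$ to $z,t\le\tau$. In view of Lemma 2, only the intervals ending at $\tau$ need to be checked in (5). Such an interval, of length $m$ and containing a part $b'$ of the burst, must satisfy $Cb'\le(C-R)m$. This holds because either $b'=0$ or $m\ge b'+g$. By Theorem 2, BP on the received part reaches bit error probability at most $\delta$ in every received SP.

Conversely, a scheme that accepts $RM$ new information bits per SP needs $R(b+g)\le Cg$ to catch up after an aligned burst. This is the same bound on $g$.

**Remark 3:** Theorem 2 applies to every realization of a block-fading channel. Asymptotically, BP on the flat chain can fail only if (5) is violated. In that event, Lemma 1 shows that every chain with $(1-R)M$ checks per position fails under every decoder.

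**Remark 4:** Theorem 2 does not need $w\ge2$, and its simplest case can be checked by hand. For one uncoupled position on the BEC($\varepsilon$), put $v=\rho(1-x)=(1-(1-x)^{D_c})/(D_cx)$. Since $v\ge(1-x)^{D_c}$,

$$
\varepsilon\lambda(1-v)\le\frac{\varepsilon(1-v)}{D_vv}\le\frac{\varepsilon}{r_0}\,x .
$$

The threshold is thus at least $r_0$, although there are no VNs of degree two.

## V. The Degrees Needed to Reach the Limit

### A. Arbitrary Degree Distributions

The flat pair spreads its VNs evenly over many octaves of degrees. We now show that every nearly optimal pair must spread them as widely, up to a constant factor. One channel suffices for this: the BEC of capacity $R$, for which $b^*=(1-R)(w-1)/R$.

**Theorem 4.** *For $w\ge2$ and $0<R<1$ there is a constant $\gamma=\gamma(R,w)$ with the following property. Let $\delta>0$, and let $(\lambda,\rho)$ have design rate at least $R-\delta$. Suppose that its chain has $b_{\rm BP}>b^*-\delta$ on the BEC$(1-R)$. Then, for every integer $k\ge1$, at most a fraction $\gamma\delta$ of the VNs have degree in $[k,2k]$. Consequently,*

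$$
\bar d\ge2^{1/(2\gamma\delta)-2}.
$$

*Proof.* By enlarging $\gamma$, we may assume that $\delta<\min\{R,b^*\}$. Put $\varepsilon=1-R$. Then $r\le\varepsilon+\delta<1$, so $\rho$ is not constant.

Consider aligned bursts whose first SP is 2. Let $\varepsilon_z^*$ and $\varepsilon_z$ be the erasure probabilities for the lengths $b^*$ and $b^*-\delta$, respectively. Let $J=\{2,\dots,\lceil b^*\rceil+1\}$, $\nu=|N(J)|$ and $E=\sum_{z\in J}\varepsilon_z$. Then

$$
\sum_{z\in J}\varepsilon_z^*=\varepsilon\nu,\qquad E\le\nu-1,\qquad r\nu-E\le\sigma:=(\nu+1)\delta. \tag{12}
$$

*(i) The potential.* Let $Z$ be $J$ or $J\cup\{1\}$, and reveal all bits outside $Z$. DE still succeeds with the probabilities $\varepsilon_z$. It can be written as the iteration of the monotone map $F$ on $[0,1]^{N(Z)}$ given by

$$
v_t=\rho(1-X_t),\qquad V_z=\frac1w\sum_{t\in N(z)}v_t,\qquad F_t(X)=\frac1w\sum_{z\in Z:\,t\in N(z)}\varepsilon_z\lambda(1-V_z).
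$$

Success forces $V_z=1$ for all $z\in Z$ at the largest fixed point, so that fixed point is $0$. Hence $F^j(\mathbf 1)\downarrow0$, and $0$ is the only point with $X\le F(X)$.

Put $G(v)=\Lambda(1-v)$ and $\Gamma(x)=1-P(1-x)-xP'(1-x)$. The function $G$ is decreasing and $\bar d$-Lipschitz. Define

$$
U_Z(X)=r\sum_{t\in N(Z)}\Gamma(X_t)-\sum_{z\in Z}\varepsilon_zG(V_z).
$$

Then $U_Z(0)=0$ and $\partial U_Z/\partial X_t=\bar d\,\rho'(1-X_t)\,(X_t-F_t(X))$. This has two consequences.

- We have $U_Z\ge0$. Indeed, if $X_t>F_t(X)$, then lowering $X_t$ slightly lowers $U_Z$. A minimizer thus satisfies $X\le F(X)$ and equals $0$.
- $U_Z$ does not increase along the polygonal path through $\mathbf 1,F(\mathbf 1),F^2(\mathbf 1),\dots$. Indeed, all coordinates are nonincreasing on this path, and $F(X)\le X$ at each of its points.

*(ii) A lower bound on $\Gamma$.* Let $q=\bar d\rho(0)=rP'(0)$. By (12),

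$$
0\le U_J(\mathbf 1)\le r\nu-\nu q-E(1-q)\le\sigma-q. \tag{13}
$$

Evaluate $U_{J\cup\{1\}}$ at $X_1=x$, with all other coordinates equal to one. The value is $U_J(\mathbf 1)+r\Gamma(x)-\varepsilon G(V_1)$, and it is nonnegative. Moreover, $V_1\le\rho(1-x)/w+\rho(0)$. With (13), this gives

$$
r\Gamma(x)\ge\varepsilon\,G\big(\rho(1-x)/w\big)-\sigma\qquad(0\le x\le1). \tag{14}
$$

*(iii) Decoding the burst.* Along the path for $Z=J$ we have $U_J\le\sigma$. Substituting (14) and using $\varepsilon_z\le\varepsilon_z^*$ yields

$$
\varepsilon\sum_{t\in N(J)}G(v_t/w)-\sum_{z\in J}\varepsilon_z^*G(V_z)\le(\nu+1)\sigma. \tag{15}
$$

By Lemma 2, $\sum_{z\in S}\varepsilon_z^*\le\varepsilon|N(S)|$ for all $S\subseteq J$. The fractional form of Hall's theorem [17] then gives weights $\pi_{zt}\ge0$, supported on $t\in N(z)$, with row sums $\varepsilon_z^*$ and column sums at most $\varepsilon$. By (12), all column sums equal $\varepsilon$. Fix such weights, depending only on $R$ and $w$. The left side of (15) becomes

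$$
\sum_{z,t}\pi_{zt}\big[G(v_t/w)-G(V_z)\big].
$$

Every term is nonnegative, because $V_z\ge v_t/w$ for $t\in N(z)$.

Since $\varepsilon_2^*>\varepsilon$, the row $z=2$ has at least two positive weights. Choose two, and let $\pi_0$ be the smaller one. At every point of the path, one of their two positions satisfies $v_t/w\le V_2/2$. Therefore

$$
G(V/2)-G(V)\le(\nu+1)\sigma/\pi_0 \tag{16}
$$

for $V=V_2$. Along the path, $V_2$ moves continuously from $\rho(0)$ towards $1$. For $V<\rho(0)$, the left side of (16) is at most $q\le\sigma$. So (16) holds for all $V\in[0,1)$.

*(iv) The degrees.* Take $V=1/(2k)$. A VN of degree $i\in[k,2k]$ contributes

$$
(1-V/2)^i-(1-V)^i\ge\frac{iV}2(1-V)^{i-1}\ge\frac1{4e}
$$

to the average on the left of (16). The first claim follows with $\gamma\ge4e(\nu+1)^2/\pi_0$. The first $\lfloor1/(2\gamma\delta)\rfloor$ octaves then hold at most half of the VNs, which gives the bound on $\bar d$. ∎

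### B. An Ensemble with Ordered Edges

The exponential cost comes from connecting sockets without regard to the types of their nodes. It disappears if the nodes inside each position are ordered. The order plays a role similar to the second coupling dimension in [8].

Fix $0<\delta<R<1$, and set $r_1=1-R+\delta/2$, $k=\lceil6/\delta\rceil$ and $Q=wk^6\ln(4/\delta)$. The *ordered ensemble* is sampled as follows.

1. Impose a random $(3,k)$-regular LDPC code on the $M$ VNs of each SP.
2. Add $r_1M$ further CNs at each position $t=1,\dots,L+w-1$. Give these CNs and all VNs independent uniform labels in $[0,1]$.
3. If $z\le t<z+w$ and $u\le v$, join a VN in SP $z$ with label $u$ to a CN at $t$ with label $v$ with probability $Q/(wM)$, independently for all pairs.

**Theorem 5.** *The ordered ensemble has design rate at least $R-\delta$ and average VN degree $O(w\delta^{-6}\ln(4/\delta))$. Its DE succeeds for every $L$ and all BMS channels that satisfy (5) on the chain. In particular, $b_{\rm BP}\ge b^*$ whenever $C\ge R$.*

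*Proof.* There are $(r_1+3/k)M\le(1-R+\delta)M$ checks per position, and the average VN degree is $3+r_1Q/2$.

As $M\to\infty$, neighborhoods converge to trees in which the edges of step 3 form Poisson processes. DE converges monotonically, label by label, to a fixed point with the following description.

- The output $\mathsf y_{t,v}$ of a labeled CN is the $\boxplus$-combination of messages with laws $\mathsf x_{z,u}$. These arrive with intensity $(Q/w)\,du$ on $u\le v$ from each adjacent $z$.
- Let $\mathsf a_{z,u}$ be the $\circledast$-combination of $\mathsf c_z$ and messages with laws $\mathsf y_{t,v}$. These arrive with intensity $(r_1Q/w)\,dv$ on $v\ge u$ from each $t\in N(z)$.
- With $\mathsf a_z=\int_0^1\mathsf a_{z,u}\,du$, the checks of step 1 output $\mathsf e_z=(\mathsf a_z\circledast\mathsf e_z^{\circledast2})^{\boxplus(k-1)}$.
- Finally, $\mathsf x_{z,u}=\mathsf a_{z,u}\circledast\mathsf e_z^{\circledast3}$. This is also the law of the total LLR at the VN.

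Let $S=\{z:B(\mathsf e_z)>0\}$. Outside $S$, all $\mathsf x_{z,u}$ equal $\Delta_\infty$. For $z\in S$, the inequality $B(\mathsf e_z)\le kB(\mathsf a_z)B(\mathsf e_z)^2$ gives $B(\mathsf a_z)B(\mathsf e_z)\ge1/k$. Hence $B(\int\mathsf x_{z,u}\,du)\ge k^{-3}$, and so $\int(1-m_1(\mathsf x_{z,u}))\,du\ge k^{-6}$. For $t\in N(S)$, the Poisson formula now gives

$$
m_1(\mathsf y_{t,1})=\exp\Big(-\frac Qw\sum_{z:\,t\in N(z)}\int_0^1\big(1-m_1(\mathsf x_{z,u})\big)\,du\Big)\le\frac\delta4. \tag{17}
$$

Both families of laws are Lipschitz in their labels in total variation. A small change of label adds or removes at most one message, up to an event of second-order probability. By (3), with sums over adjacent positions,

$$
\frac{d}{du}H(\mathsf x_{z,u})=\frac{r_1Q}w\sum_tI(\mathsf x_{z,u},\mathsf y_{t,u}),\qquad
\frac{d}{du}H(\mathsf y_{t,u})=\frac Qw\sum_zI(\mathsf x_{z,u},\mathsf y_{t,u}).
$$

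For $t\in N(z)$, put $f_{zt}=(r_1Q/w)\int_0^1I(\mathsf x_{z,u},\mathsf y_{t,u})\,du$. This vanishes for $z\notin S$. Integrating the two derivatives gives $\sum_tf_{zt}\le H(\mathsf x_{z,1})\le h_z$ and $\sum_zf_{zt}=r_1H(\mathsf y_{t,1})$. By (17),

$$
h(S)\ge r_1(1-\delta/4)\,|N(S)|\ge(1-R+\delta/4)\,|N(S)|.
$$

Condition (5) forces $S=\emptyset$, so DE succeeds. The last claim follows from Lemma 2. ∎

## VI. Conclusion

We have determined the asymptotically optimal burst length of spatially coupled codes for every rate, every coupling width $w\ge2$, and every BMS channel with $C\ge R$. BP attains it with an arbitrarily small rate loss. The collapse of the recoverable burst length near capacity seen in [10] can therefore be removed by changing the degree distributions alone. For fixed rate and width, doing so up to the optimum costs an average degree $e^{\Theta(1/\delta)}$, while ordered edges reduce the cost to a polynomial.

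The results concern the bit error probability as $M\to\infty$, and our constants are far from practical. Block error probabilities, finite-length behavior and the smallest degree of a structured ensemble are not addressed here.

## References

[1] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[2] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[3] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543.

[4] A. Jule and I. Andriyanova, "Performance bounds for spatially-coupled LDPC codes over the block erasure channel," in *Proc. IEEE ISIT*, 2013.

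[5] A. Iyengar, M. Papaleo, P. Siegel, J. Wolf, A. Vanelli-Coralli, and G. Corazza, "Windowed decoding of protograph-based LDPC convolutional codes over erasure channels," arXiv:1010.4548.

[6] H. Mori and T. Wadayama, "Band splitting permutations for spatially coupled LDPC codes enhancing burst erasure immunity," arXiv:1501.04394.

[7] N. ul Hassan, I. Andriyanova, M. Lentmaier, and G. P. Fettweis, "Protograph design for spatially-coupled codes to attain an arbitrary diversity order," in *Proc. IEEE ITW*, 2015.

[8] R. Ohashi, K. Kasai, and K. Takeuchi, "Multi-dimensional spatially-coupled codes," arXiv:1302.1510.

[9] M. Battaglioni, M. M. M. Costantino, R. Giuliani, F. Chiaraluce, and M. Baldi, "Analysis and design of spatially coupled LDPC codes for pulsed-jamming-resilient space telemetry," arXiv:2611.20914.

[10] V. Aref, N. Rengaswamy, and L. Schmalen, "Spatially coupled LDPC codes affected by a single random burst of erasures," arXiv:1607.00918.

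[11] V. Aref, N. Rengaswamy, and L. Schmalen, "Finite-length analysis of spatially-coupled regular LDPC ensembles on burst-erasure channels," arXiv:1611.08267.

[12] M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[13] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[14] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[15] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[16] G. D. Forney, Jr., "Burst-correcting codes for the classic bursty channel," *IEEE Trans. Commun. Technol.*, vol. 19, no. 5, 1971.

[17] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, no. 2, 1957.
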